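\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\bc}{\mathbf c}
\newcommand{\br}{\mathbf r}
\allowdisplaybreaks

\begin{document}

\title{Sublinear convergence of the inertial three-operator splitting algorithm on open sets of image inpainting problems}
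\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Linear convergence of splitting algorithms for nuclear norm problems is usually derived from strict complementarity. This condition is regarded as generic, so one expects noise in the data to guarantee it. We show that this is false for nuclear norm inpainting with a nonnegativity constraint. For every integer $d\ge1$, we construct a mask of size $O(d)\times O(d)$ and a nonempty open set of strictly positive data. For all data in this set, no strictly complementary solution exists, and the objective function has growth order exactly $2^{d+1}$. On each of these problems, the inertial three-operator splitting algorithm, with nondecreasing inertia and parameters in the standard range, has error of exact order $k^{-1/(2^{d+1}-2)}$ from a nonempty open set of starting points. Both the missing pixels and the constraint are needed. If either is absent, the same algorithm converges linearly from every starting point for almost all data.

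\section{Introduction}

The three-operator splitting algorithm of Davis and Yin \cite{DY} minimizes a sum of three convex functions, one of which is smooth, using one gradient and two proximity operators per iteration. Cui, Tang and Yang \cite{CTY} added an inertial step in the manner of \cite{AA,BCH}, proved convergence, and left the convergence rate in convex minimization as an open question. Their application is the constrained image inpainting problem
\begin{equation}\label{P}
\min_{x\in\mathbb R^{m\times n}}\ F(x):=\tfrac12\|P_\Omega(x-u)\|^2+\mu\|x\|_*+\delta_C(x).
\end{equation}
Here the mask $\Omega$ is the set of observed pixels, $u\in\mathbb R^\Omega$ contains their noisy values, $\mu>0$, and $C$ is the cone of entrywise nonnegative matrices. The iteration counts reported in \cite{CTY} mostly suggest linear convergence.

There is a standard explanation for such behavior. Zhou and So \cite{ZS} proved a Lipschitz error bound for nuclear norm regularization under strict complementarity. Under the same type of condition, Kang, Jiang and Yang \cite{KJY} proved local linear convergence of the alternating direction method of multipliers for semidefinite programs. Related results for primal-dual methods and other cones were obtained by Jiang \cite{Jiang} and by Ding, Lu and Yang \cite{DLY}. Without strict complementarity, the error bound may fail \cite{ZS}, and in general only the H\"older bounds of Sturm \cite{Sturm} remain. Tanigawa \cite{Tan} showed that the singularity degree, which governs these bounds, is unbounded even for positive semidefinite matrix completion.

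Such examples use specially chosen data. Strict complementarity holds for almost all semidefinite programs \cite{AHO}. Nondegeneracy holds for almost all linear perturbations of a convex function \cite{DL}, and so does quadratic growth if the function is semialgebraic \cite{DIL}. It is therefore natural to expect that \eqref{P} is solved at a linear rate with probability one as soon as $u$ is noisy. These theorems do not quite apply, since noise perturbs the observed pixels only.

In this paper we show that the expectation fails, and that no positive exponent of convergence holds for almost all data uniformly over masks. We assume throughout that the inertia is nondecreasing and that the parameters satisfy the usual bound \eqref{par}. The algorithm of \cite{DY} is the case of zero inertia. Our results are the following.

(1) For every $d\ge1$ there are a mask and a nonempty \emph{open} set of strictly positive data on which strict complementarity fails and $F$ has growth order exactly $2^{d+1}$. For all these data and all admissible parameters, the error is of exact order $k^{-1/(2^{d+1}-2)}$ for a nonempty open set of starting points (Theorem \ref{main}).

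(2) If no pixel is missing, or if the constraint is dropped, then the convergence is linear from every starting point for almost all data. The same holds for almost all data that admit a strictly positive solution (Theorem \ref{generic}).

The first result is the main one. To our knowledge, it was not known that strict complementarity can fail on a set of positive measure in \eqref{P}. The idea is that an active constraint $x_{ij}=0$ is an orthogonality relation which noise cannot perturb. We arrange such relations so that they force a chain of linear dependencies, none of which restricts the observed values. The construction adds positive semidefinite certificates of small blocks, a device familiar from rigidity theory (see \cite{Tan}). The resulting chain of square roots is the one in Sturm's examples \cite{Sturm}. What is new is that the chain persists under every small perturbation of the data.

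Section 2 collects facts on the nuclear norm and on error bounds. Section 3 gives upper bounds for the algorithm and a criterion for slow convergence. Section 4 constructs the inpainting problems and proves the main theorem. We end with some open questions.

\section{Preliminaries}

Let $H=\mathbb R^{m\times n}$. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and we identify $\mathbb R^\Omega$ with the matrices supported on $\Omega$. In Sections 2 and 3, $C$ is either the nonnegative cone or $H$, and $C^\circ$ is its polar cone. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the problem, the parameters, the reference points and the bounded set under consideration, but not on the iteration index. We use Hoffman's bound \cite{Hof}: the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints.

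If $x=U\Sigma V^T$ is a compact singular value decomposition, then
\begin{equation}\label{subd}
\partial\|x\|_*=\{UV^T+W:\ U^TW=0,\ WV=0,\ \|W\|_2\le1\}.
\end{equation}
For $\|Y\|_2\le1$, let $s(Y)$ be the number of singular values of $Y$ equal to $1$, and put
\[
K(Y)=\{x:\|x\|_*=\ip Yx\},\qquad
M(Y)=\begin{pmatrix}I&-Y\\-Y^T&I\end{pmatrix}\succeq0 .
\]
Thus $K(Y)$ is the normal cone of the spectral unit ball at $Y$, and $x\in K(Y)$ if and only if $Y\in\partial\|x\|_*$. Let the columns of $A$ and $B=Y^TA$ be the left and right singular vectors of $Y$ for the singular value $1$. Then
\begin{equation}\label{face}
\ker M(Y)=\{(A\xi,B\xi):\xi\in\mathbb R^{s(Y)}\},\qquad K(Y)=\{ASB^T:S\succeq0\}.
\end{equation}
We call the rows and columns of a matrix its \emph{lines}. By \eqref{face}, $x\in K(Y)$ if and only if one can attach a Euclidean vector $p_\ell$ to every line $\ell$ so that
\begin{equation}\label{vec}
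x_{ij}=\ip{p_{{\rm row}\,i}}{p_{{\rm column}\,j}},\qquad
\sum_\ell q_\ell p_\ell=0\quad\text{for all }q\in\ran M(Y).
\end{equation}
The Gram matrix of these vectors is then
\[
G(x)=\begin{pmatrix}(xx^T)^{1/2}&x\\x^T&(x^Tx)^{1/2}\end{pmatrix}.
\]

\begin{definition}
The defect of a pair $(x,Y)$ with $Y\in\partial\|x\|_*$ is $s(Y)-\rank x\ge0$. The pair is strictly complementary if its defect is zero. This is equivalent to $x\in\ri K(Y)$, and also to $Y\in\ri\partial\|x\|_*$.
\end{definition}

The next two lemmas are known. We include short proofs of the versions that we need.

\begin{lemma}[cf. \cite{ZS,CDZ}]\label{quad}
Fix $x^*\in H$ and $Y^*$ with $\|Y^*\|_2\le1$. For $x$ in a bounded set and $\|Y\|_2\le1$,
\[
\dist(x,K(Y^*))^2\lesssim\|x\|_*-\ip{Y^*}x,\qquad
\dist(Y,\partial\|x^*\|_*)^2\lesssim\|x^*\|_*-\ip Y{x^*}.
\]
\end{lemma}

\begin{proof}
For unit vectors $p,q$, the quadratic form $M(Y^*)$ takes the value $2(1-p^TY^*q)$ at $(p,q)$. By \eqref{face}, $\dist(pq^T,K(Y^*))^2\lesssim1-p^TY^*q$. Summing over the singular pairs of $x$ and using the Cauchy--Schwarz inequality gives the first bound. For a singular pair $(p,q)$ of $x^*=U\Sigma V^T$, both $\|Yq-p\|^2$ and $\|Y^Tp-q\|^2$ are at most $2(1-p^TYq)$. Comparing $Y$ with $UV^T+(I-UU^T)Y(I-VV^T)$ gives the second bound.
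\end{proof}

\begin{lemma}[cf. \cite{Sturm,Lou}]\label{sturm}
Let $\mathsf M$ be an injective affine map from an affine subspace $L$ of a Euclidean space to the symmetric matrices, and let $K=\{x\in L:\mathsf M(x)\succeq0\}$. Let $P$ be a polyhedron. If $\dim\ker\mathsf M(\bar x)\le d$ for some $\bar x\in K\cap P$, then on bounded sets
\[
\dist(x,K\cap P)\lesssim(\dist(x,K)+\dist(x,P))^{2^{-d}}.
\]
\end{lemma}

\begin{proof}
Project $x$ onto $K$, replace $P$ by $P\cap L$ using Hoffman's bound, and apply $\mathsf M$. We may then assume that $K$ is the positive semidefinite cone and $x\in K$. Put $\varepsilon=\dist(x,P)$. If $P$ contains a positive definite matrix, we move the projection of $x$ onto $P$ towards it by $O(\varepsilon)$ and reach $K\cap P$. This covers $d=0$. Otherwise, separation gives $0\ne W\succeq0$ with $\ip W\cdot\le0$ on $P$. Then $\ip Wx\lesssim\varepsilon$, so $x$ is within $O(\sqrt\varepsilon)$ of $K'=K\cap W^\perp$. Moreover $K\cap P=K'\cap P$, and $K'$ is a positive semidefinite cone of smaller order, in which $\bar x$ has corank at most $d-1$. The result follows by induction.
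\end{proof}

By \eqref{subd} and \eqref{face}, Lemma \ref{sturm} applies to $K(Y)$ at the point $x$, and to $\partial\|x\|_*$ at the point $Y$. In both cases $d$ is the defect of $(x,Y)$.

\begin{lemma}[\cite{DL}]\label{dl}
Let $\psi$ be a proper lower semicontinuous convex function on a Euclidean space. For almost every $v$, the inclusion $v\in\partial\psi(x)$ implies $v\in\ri\partial\psi(x)$.
\end{lemma}

As in \cite{CTY}, we write $F=h+g+f$ with $h=\frac12\|P_\Omega(\cdot-u)\|^2$, $g=\mu\|\cdot\|_*$ and $f=\delta_C$. Let $F^*=\min F$, and let $\cX$ be the nonempty compact set of minimizers. The matrix $P_\Omega x^*$ is the same for all $x^*\in\cX$, and hence so is $\nabla h^*:=\nabla h(x^*)$. The set of dual solutions is
\[
\cY=\{Y^*\in\partial\|x^*\|_*:\ a^*:=-\mu Y^*-\nabla h^*\in C^\circ,\ \ip{a^*}{x^*}=0\}\ne\emptyset .
\]
For $Y^*\in\cY$ and $x\in C$, expanding $h$ at $x^*$ gives
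\begin{equation}\label{gap}
F(x)-F^*=\tfrac12\|P_\Omega(x-x^*)\|^2+\mu(\|x\|_*-\ip{Y^*}x)-\ip{a^*}x .
\end{equation}
The three terms are nonnegative. Hence $\cY$ does not depend on the choice of $x^*$, and
\begin{equation}\label{sets}
\cX=K(Y^*)\cap P_1,\qquad \cY=\partial\|x^*\|_*\cap P_2,
\end{equation}
where $P_1$ and $P_2$ are the polyhedra
\begin{align*}
P_1&=\{x\in C:P_\Omega x=P_\Omega x^*,\ \ip{a^*}x=0\},\\
P_2&=\{Y:-\mu Y-\nabla h^*\in C^\circ\cap(x^*)^\perp\}.
\end{align*}

\section{Convergence rates of the inertial three-operator splitting algorithm}

Given $z^0,z^{-1}\in H$, the algorithm of \cite{CTY} applied to \eqref{P} is
\begin{equation}\label{alg}
\left\{\begin{aligned}
y^k&=z^k+\alpha_k\Delta_k,\qquad\Delta_k:=z^k-z^{k-1},\\
x_g^k&=\prox_{\gamma g}y^k,\\
x_f^k&=P_C(2x_g^k-y^k-\gamma\nabla h(x_g^k)),\\
z^{k+1}&=y^k+\lambda_k(x_f^k-x_g^k).
\end{aligned}\right.
\end{equation}
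We call the parameters \emph{admissible} if $0<\gamma<4$ and, for all $k$,
\begin{equation}\label{par}
0\le\alpha_k\le\alpha_{k+1}\le\alpha<1,\qquad
0<\underline\lambda\le\lambda_k\le\overline\lambda<\Big(2-\frac\gamma2\Big)\frac{(1-\alpha)^2}{1-\alpha+2\alpha^2}.
\end{equation}

\begin{remark}
Condition \eqref{par} combines the step size range of \cite{AT} with the relaxation bound of \cite{AC}. It covers the parameters of \cite[Theorem 3.1]{CTY}, with $\alpha_0=0$. Indeed, the bound there decreases in its constant $\sigma$. At $\sigma=0$, the comparison reduces to $t^2-\alpha(3+\alpha)t+\alpha(1+\alpha)^2\ge0$ with $t=(\delta+\alpha)(1-\alpha)$, and this quadratic has nonpositive discriminant.
\end{remark}

For any $y\in H$, define $x_g,x_f$ as in \eqref{alg}, and put
\[
r=x_g-x_f,\qquad Ty=y-r,\qquad Y=\frac{y-x_g}{\gamma\mu},\qquad a=\frac r\gamma-\mu Y-\nabla h(x_g).
\]
Then $Y\in\partial\|x_g\|_*$, $a\in C^\circ$ and $\ip a{x_f}=0$. By \cite{DY}, $\Fix T=\cX+\gamma\mu\cY$. For a fixed point $z^*=x^*+\gamma\mu Y^*$, let
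\begin{align*}
D(y;z^*)={}&\|r\|^2+\|P_\Omega(x_g-x^*)\|^2+\mu\ip{x_g-x^*}{Y-Y^*}+\ip{x_f-x^*}{a-a^*}\\
={}&\|r\|^2+\|P_\Omega(x_g-x^*)\|^2+\mu(\|x_g\|_*-\ip{Y^*}{x_g})\\
&+\mu(\|x^*\|_*-\ip Y{x^*})-\ip{a^*}{x_f}-\ip a{x^*}.
\end{align*}
All six terms in the last expression are nonnegative. Put $\rho=D(y;z^*)^{1/2}$. Then
\begin{equation}\label{near}
-\mu Y-\nabla h^*=a+O(\rho).
\end{equation}
For $y$ in a bounded set, Lemma \ref{quad} and Hoffman's bound give
\begin{equation}\label{res}
\dist(x_g,K(Y^*))+\dist(x_g,P_1)+\dist(Y,\partial\|x^*\|_*)+\dist(Y,P_2)\lesssim\rho .
\end{equation}

We use an energy of the type introduced in \cite{AA}. For the lower bound, we also need it at points that are not fixed.

\begin{lemma}\label{energy}
Let the parameters be admissible. For $\hat z=\hat x+\gamma\mu Y^*$ with $\hat x\in C$ and $Y^*\in\cY$, put $\delta=F(\hat x)-F^*$. There are numbers $E_k(\hat z)\asymp\|z^k-\hat z\|^2+\|\Delta_k\|^2$ such that:

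\noindent\emph{(i)} $E_{k+1}(\hat z)\le E_k(\hat z)+O(\delta)$.

\noindent\emph{(ii)} If $\hat x\in\cX$, then $E_k(\hat z)-E_{k+1}(\hat z)\gtrsim D(y^k;\hat z)+\|\Delta_k\|^2$.

\noindent The constants depend only on the parameters. Moreover, $\|\prox_{\gamma g}\hat z-\hat x\|^2\le\gamma\delta$.
\end{lemma}

\begin{proof}
Let $e=P_\Omega(x_g-x^*)$ and $\hat e=P_\Omega(\hat x-x^*)$. Since $r=\gamma(a-a^*+\mu(Y-Y^*)+e)$,
\[
\ip{y-\hat z}r=\|r\|^2+\gamma\big(\|e\|^2-\ip re-\ip{\hat e}e+\mu\ip{x_g-\hat x}{Y-Y^*}+\ip{x_f-\hat x}{a-a^*}\big).
\]
We also have
\begin{equation}\label{mono}
\ip{x_g-\hat x}{Y-Y^*}\ge\ip{Y^*}{\hat x}-\|\hat x\|_*,\qquad
\ip{x_f-\hat x}{a-a^*}\ge\ip{a^*}{\hat x}.
\end{equation}
By \eqref{par}, we can choose $\kappa<1-\gamma/4$ with $\nu:=2\kappa/\overline\lambda-1>\alpha(1+\alpha)/(1-\alpha)^2$. The form $(1-\kappa)\|r\|^2-\gamma\ip re+\gamma\|e\|^2$ is positive definite. Hence \eqref{gap} and \eqref{mono} give
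\[
\ip{y-\hat z}r\ge\kappa\|r\|^2+R(y),
\]
where $R(y)\ge-O(\delta)$, and $R(y)\gtrsim D(y;\hat z)$ if $\hat x\in\cX$. With $\varphi_k=\|z^k-\hat z\|^2$, it follows that
\[
\varphi_{k+1}\le\|y^k-\hat z\|^2-\nu\|\Delta_{k+1}-\alpha_k\Delta_k\|^2-2\lambda_kR(y^k).
\]
Here
\begin{align*}
\|y^k-\hat z\|^2&=(1+\alpha_k)\varphi_k-\alpha_k\varphi_{k-1}+\alpha_k(1+\alpha_k)\|\Delta_k\|^2,\\
\|\Delta_{k+1}-\alpha_k\Delta_k\|^2&\ge(1-\alpha_k)(\|\Delta_{k+1}\|^2-\alpha_k\|\Delta_k\|^2).
\end{align*}
Set $E_k=\varphi_k-\alpha_k\varphi_{k-1}+\nu(1-\alpha_k)\|\Delta_k\|^2$. Since $\alpha_k\le\alpha_{k+1}\le\alpha$, we obtain
\[
E_{k+1}\le E_k-\big(\nu(1-\alpha)^2-\alpha(1+\alpha)\big)\|\Delta_k\|^2-2\lambda_kR(y^k).
\]
This proves (i) and (ii). The two-sided bound on $E_k$ follows from
\[
E_k=(1-\alpha_k)\Big\|z^k-\hat z+\frac{\alpha_k\Delta_k}{1-\alpha_k}\Big\|^2+\frac{\nu(1-\alpha_k)^2-\alpha_k}{1-\alpha_k}\|\Delta_k\|^2 .
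\]
Finally, for $y=\hat z$ we have $x_g-\hat x=-\gamma\mu(Y-Y^*)$. So \eqref{mono} gives $\|x_g-\hat x\|^2\le\gamma\delta$.
\end{proof}

The upper bound now follows the usual route from a H\"older error bound to a rate; compare \cite{BLT}.

\begin{theorem}\label{upper}
Let the parameters be admissible. Then $z^k$ converges to a fixed point $z^\infty=x^\infty+\gamma\mu Y^\infty$. Suppose that $(x^\infty,Y^\infty)$ has defect at most $d$. Then $\|z^k-z^\infty\|$, $\|x_g^k-x^\infty\|$ and $\|x_f^k-x^\infty\|$ tend to zero $R$-linearly if $d=0$, and are $O(k^{-1/(2^{d+1}-2)})$ if $d\ge1$.
\end{theorem}

\begin{proof}
By Lemma \ref{energy}(ii), $z^k$ is bounded, $\Delta_k\to0$ and $y^k-Ty^k\to0$. A cluster point $z^\infty$ is therefore fixed, and the monotone sequence $E_k:=E_k(z^\infty)$ tends to zero. For every fixed point $z^*$, monotonicity gives $\|z^\infty-z^*\|^2\lesssim E_k(z^*)$. Taking $z^*$ nearest to $y^k$, we get
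\[
E_k\lesssim\dist(y^k,\Fix T)^2+\|\Delta_k\|^2 .
\]
By \eqref{sets}, \eqref{res} and Lemma \ref{sturm}, on bounded sets
\begin{equation}\label{eb}
\dist(y,\Fix T)\le\dist(x_g,\cX)+\gamma\mu\dist(Y,\cY)\lesssim D(y;z^\infty)^{2^{-d-1}}.
\end{equation}
Thus $E_{k+1}\le E_k-cE_k^{2^d}$ for some $c>0$. This is linear decay if $d=0$, and it gives $E_k=O(k^{-1/(2^d-1)})$ otherwise. The points $x_g^k$ and $x_f^k$ are Lipschitz functions of $y^k$, so they obey the same bounds.
\end{proof}

\begin{theorem}\label{generic}
Fix $\Omega$ and $\mu>0$. The following holds for almost every $u\in\mathbb R^\Omega$. Suppose that

\noindent\emph{(a)} some solution lies in the interior of $C$, which is automatic if $C=H$; or

\noindent\emph{(b)} all pixels are observed.

\noindent Then \eqref{alg} converges $R$-linearly for all admissible parameters and all starting points.
\end{theorem}

\begin{proof}
It suffices to prove \eqref{eb} with $d=0$. Put $\rho=D(y;z^\infty)^{1/2}$.

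(a) Let $x^\circ$ be an interior solution. Then $\cY$ consists of the single matrix $Y^*=-\nabla h^*/\mu$. Since $\ip{Y^*-Y}{x^\circ}\ge0$, relation \eqref{near} gives $\|a\|\lesssim-\ip a{x^\circ}\lesssim\rho$. Hence $\|Y-Y^*\|\lesssim\rho$.

On $\mathbb R^\Omega$, let $\psi$ be $\frac\mu2\|\cdot\|^2$ plus the indicator function of the spectral unit ball. Then $u\in\partial\psi(Y^*)=\mu Y^*+P_\Omega K(Y^*)$. By Lemma \ref{dl}, for almost every $u$ there is $x'\in\ri K(Y^*)$ with $P_\Omega x'=P_\Omega x^\circ$. Points of the open segment $(x^\circ,x')$ near $x^\circ$ belong to $\cX\cap\ri K(Y^*)$. So Lemma \ref{sturm} and \eqref{res} give $\dist(x_g,\cX)\lesssim\rho$.

(b) Here $\|x_g-x^\infty\|\le\rho$. Apply Lemma \ref{dl} to $\frac12\|\cdot\|^2+g+f$. The relative interior of a sum is the sum of the relative interiors, so $\cY$ meets $\ri\partial\|x^\infty\|_*$ for almost every $u$. Lemma \ref{sturm} and \eqref{res} give $\dist(Y,\cY)\lesssim\rho$.
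\end{proof}

Failure of an error bound does not by itself show that any orbit is slow. The next theorem gives a sufficient condition. Let $\tau(z)=\dist(\prox_{\gamma g}z,\cX)$, which is a $1$-Lipschitz function.

\begin{theorem}\label{slow}
Let the parameters be admissible, $p\ge4$ and $\bar z\in\Fix T$. Let $\cN$ be a set of points $\hat z=\hat x+\gamma\mu Y^*$, with $\hat x\in C$ and $Y^*\in\cY$, on which $F(\hat x)-F^*\lesssim\tau(\hat z)^p$ uniformly. Assume that

\noindent\emph{(i)} $\dist(y,\cN)\lesssim D(y;\bar z)^{2/p}$ for $y$ near $\bar z$;

\noindent\emph{(ii)} $\bar z$ is a limit of points of $\cN$ at which $\tau>0$.

\noindent Then every neighborhood of $(\bar z,\bar z)$ contains a nonempty open set of starting points $(z^0,z^{-1})$ for which both $\dist(x_g^k,\cX)$ and $\dist(x_f^k,\cX)$ are $\gtrsim k^{-1/(p-2)}$ for all $k\ge1$.
\end{theorem}

\begin{proof}
Let $\eta\in(0,1/2)$ be a constant, to be fixed below. Call an index $k$ \emph{good at scale} $t>0$ if some $\hat z\in\cN$ satisfies $\tau(\hat z)=t$ and $\|z^k-\hat z\|+\|\Delta_k\|<\eta t$. By (ii), there is a nonempty open set of starting points for which $0$ is good and $\epsilon:=E_0(\bar z)$ is as small as we wish. The whole orbit stays within $O(\sqrt\epsilon)$ of $\bar z$. Since $\tau(\bar z)=0$, every scale is $O(\sqrt\epsilon)$. So we may assume that every scale satisfies $t\le1$ and $\eta^2t^{2-p}\ge1$.

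Let $k$ be good at scale $t$, and let $J=\lceil\eta^2t^{2-p}\rceil$. By Lemma \ref{energy}(i), $E_j(\hat z)\lesssim\eta^2t^2$ for $k\le j\le k+J+1$. We fix $\eta$ so small that this implies $\|y^j-\hat z\|\le t/4$ and $\|x_g^j-x_f^j\|\le t/4$ for $k\le j\le k+J$. Then
\begin{equation}\label{window}
\dist(x_g^j,\cX)\ge3t/4,\qquad\dist(x_f^j,\cX)\ge t/2\qquad(k\le j\le k+J).
\end{equation}
By Lemma \ref{energy}(ii) at $\bar z$, some $j\in(k+J/2,k+J]$ satisfies $D(y^j;\bar z)+\|\Delta_j\|^2\lesssim\epsilon t^{p-2}$. By (i), there is $\hat z'\in\cN$ with
\[
\|z^j-\hat z'\|+\|\Delta_j\|\lesssim(\epsilon t^{p-2})^{2/p}\le\epsilon^{2/p}t .
\]
For small $\epsilon$, the left side is less than $\eta t/2$. Then $t':=\tau(\hat z')\ge t/2$, and $j$ is good at scale $t'$. Also $j\ge J/2\gtrsim(t')^{2-p}$, that is, $t'\gtrsim j^{-1/(p-2)}$. Repeating the argument produces windows that cover all indices. The claim follows from \eqref{window}.
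\end{proof}

\section{Open sets of degenerate inpainting problems}

From now on, $C$ is the nonnegative cone. The main result is the following.

\begin{theorem}\label{main}
Let $d\ge1$, $p=2^{d+1}$ and $\mu>0$. There are a mask $\Omega$ of size $(43d+39)\times(39d+36)$ and a nonempty open set $\cU\subset(0,\infty)^\Omega$ such that the following hold for every $u\in\cU$.

\noindent\emph{(i)} The smallest defect of a pair in $\cX\times\cY$ is $d$.

\noindent\emph{(ii)} $F(x)-F^*\gtrsim\dist(x,\cX)^p$ on bounded sets, and this fails for every smaller exponent.

\noindent\emph{(iii)} For all admissible parameters, there is a nonempty open set of starting points $(z^0,z^{-1})$ for which \eqref{alg} satisfies
\[
\dist(x_g^k,\cX)\asymp\dist(x_f^k,\cX)\asymp k^{-1/(2^{d+1}-2)} .
\]
\end{theorem}

\subsection{A chain of orthogonality relations}

Let $(\varepsilon_1,\dots,\varepsilon_4)=(1,1,-1,-1)$. A \emph{configuration} consists of vectors $v_i^t,w_i^t$, where $i=1,\dots,4$ and the \emph{level} $t$ runs from $0$ to $d$. We make the identifications $v_1^t=v_2^{t-1}$ for $t\ge1$, and we require
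\begin{equation}\label{rel}
\sum_{i=1}^4\varepsilon_ib_i^t=0,\qquad\text{where }b_i^t=v_i^t+w_i^t .
\end{equation}
Put $c_t=\sum_i\varepsilon_iv_i^t=-\sum_i\varepsilon_iw_i^t$. A configuration is freely determined by $c_0,\dots,c_d$ and the $N=5d+6$ \emph{basic vectors} $v_i^t,w_i^t$ with $i\le3$. We write their Gram matrix, with the basic vectors first, as
\[
S=\begin{pmatrix}\Gamma&\Xi\\\Xi^T&\Sigma\end{pmatrix},\qquad\sigma_t=\Sigma_{tt}=\|c_t\|^2 .
\]
Every inner product in the configuration is a linear function of $S$.

Let $\overline\cZ$ consist of all pairs $(w_j^t,v_i^t)$ and, for $t\ge1$, all pairs $(w_3^t,v_i^{t-1})$. Put
\[
\cZ'=\overline\cZ\setminus\{(w_3^t,v_1^t):0\le t\le d\},\qquad\cZ=\cZ'\cup\{(w_3^0,v_1^0)\}.
\]
Then $|\cZ|=18d+16$. The equations $\ip wv=0$ for $(w,v)\in\cZ'$ are equivalent to the following system, in which $i,j\le3$:
\begin{gather}
\ip{v_i^t}{w_j^t}=\sigma_t\delta_{i1}\delta_{j3},\qquad\ip{w_3^t}{v_1^{t-1}}=\ip{w_3^t}{v_3^{t-1}}=0,\label{E1}\\
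\ip{c_t}{v_i^t}=\sigma_t\delta_{i1},\qquad\ip{c_t}{w_j^t}=\sigma_t\delta_{j3},\qquad\ip{c_{t-1}}{w_3^t}=\sigma_t .\label{E2}
\end{gather}
Indeed, they give $\sigma_t=-\sum_{i,j=1}^4\varepsilon_i\varepsilon_j\ip{v_i^t}{w_j^t}=\ip{v_1^t}{w_3^t}$, and \eqref{E2} follows by expanding $c_t$ and $c_{t-1}$. For the converse, substitute $v_4=v_1+v_2-v_3-c$ and $w_4=w_1+w_2-w_3+c$ at each level. The extra pair in $\cZ$ forces $c_0=0$. The last equation in \eqref{E2} then forces $c_1,\dots,c_d$ to vanish one after another.

The observed pixels will encode the inner products on $\cZ$, together with
\begin{equation}\label{vis}
\|v_i^t\|^2,\ \|w_i^t\|^2\ \ (i\le3),\qquad\ip{b_i^t}{b_j^t}\ \ (i<j\le3),\qquad\|v_4^t\|^2 .
\end{equation}
We call all these quantities \emph{visible}. By \eqref{rel}, they linearly determine $\|w_4^t\|^2$ and the Gram matrix of $b_1^t,\dots,b_4^t$.

Let $\Lambda\Gamma$ list the entries of $\Gamma$ occurring in \eqref{E1}, the diagonal of $\Gamma$, the sums $\ip{v_i^t}{v_j^t}+\ip{w_i^t}{w_j^t}$ for $i<j\le3$, and the numbers $\|v_1^t+v_2^t-v_3^t\|^2$. Two levels share at most one vector, so these functionals are independent and $\Lambda$ is surjective. Imposing orthogonality on $\cZ'$ and prescribing the values of \eqref{vis} is equivalent to \eqref{E2} together with
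\begin{equation}\label{E3}
\Lambda\Gamma=\vartheta+\Lambda'(\sigma_0,\dots,\sigma_d).
\end{equation}
Here $\Lambda'$ is a fixed linear map, and $\vartheta$ consists of zeros and the prescribed values. The surjectivity of $\Lambda$ is what allows the dependencies $c_t=0$ to survive a change of the data.

Fix a $3\times4$ matrix $Q$ whose rows form an orthonormal basis of $(1,1,-1,-1)^\perp$ and have positive sums. It exists because this subspace contains $(1,1,1,1)$. Put $o_j^t=\sum_iQ_{ji}b_i^t$ for $j\le3$.

\begin{lemma}\label{base}
There is a configuration with $c_0=\dots=c_d=0$ and $\Gamma\succ0$ that has the following properties. We have $\ip wv=0$ on $\overline\cZ$. All other inner products among the vectors $v_i^t,w_i^t$ are positive, and so are their inner products with every $o_j^s$.
\end{lemma}

\begin{proof}
We define functions $\phi_s,\psi_s$ on the symbols $v$ by listing their values on $(v_1^t,\dots,v_4^t)$:
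\[
\phi_s:\begin{cases}(0,0,0,0),&t\le s,\\(0,2,1,1),&t=s+1,\\(2,2,2,2),&t>s+1,\end{cases}
\qquad
\psi_s:\begin{cases}(0,0,0,0),&t\ge s,\\(2,0,1,1),&t=s-1,\\(2,2,2,2),&t<s-1.\end{cases}
\]
They respect the identifications and the relations $\sum_i\varepsilon_iv_i^t=0$. With $\pi=(1,1,0,2)$, put
\[
B(w_j^s,v)=\phi_s(v)+\psi_{s-1}(v)+\pi_j\psi_s(v).
\]
This function also respects $\sum_j\varepsilon_jw_j^s=0$. It is nonnegative and vanishes exactly on $\overline\cZ$.

Let the $(v,v)$ and $(w,w)$ blocks of $\Gamma$ be $I+L\mathbf 1\mathbf 1^T$, and let its $(w,v)$ block be $\eta B$. For a small fixed $\eta>0$, we have $\Gamma\succ0$ for all $L\ge0$. As $L\to\infty$, all products $\ip v{v'}$ and $\ip w{w'}$ equal $L+O(1)$. The products with $o_j^s$ equal $L\sum_iQ_{ji}+O(1)$. So it suffices to take $L$ large.
\end{proof}

\subsection{The mask and the data}

\begin{lemma}\label{real}
There are a mask $\Omega$ of the size in Theorem \ref{main} and a nonempty open set $\cU\subset(0,\infty)^\Omega$ with the following properties. Each $w_i^t$ labels a row, each $v_i^t$ labels a column, and the pixels in $\overline\cZ$ are missing. For every $u\in\cU$, there are $\bar x\in\cX$, $Y_0\in\cY$ and an injective linear map $\Phi$ such that:

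\noindent\emph{(a)} The families \eqref{vec} for $Y_0$ correspond linearly and bijectively to configurations, and the vectors of the labeled lines are fixed positive multiples of their labels. The resulting image is $\Phi(S)$. Thus $K(Y_0)=\{\Phi(S):S\succeq0\}$.

\noindent\emph{(b)} $P_\Omega\Phi(S)$ and the visible quantities of $S$ determine each other linearly.

\noindent\emph{(c)} $\bar x=\Phi(\bar S)$, where $\bar S=\diag(\bar\Gamma,0)$ and $\bar\Gamma\succ0$. The zero set of $\bar x$ is $\overline\cZ$.

\noindent\emph{(d)} $Y_0$ is positive on $\cZ$ and zero at all other missing pixels, and $\nabla h^*=-\mu P_\Omega Y_0$.
\end{lemma}

\begin{proof}
\emph{Step 1: the blocks.} We start from the configuration of Lemma \ref{base}. For each block $\beta$, we define a small matrix $X_\beta$ and a certificate $Y_\beta\in\ri\partial\|X_\beta\|_*$.

For every $(w,v)\in\cZ$ there is a $3\times3$ \emph{plane block}. Its column vectors are $\eta v$, $e=v+w$ and $e'=v+2w$. Its row vectors are $\eta w$, $\tilde e$ and $\tilde e'$, chosen in the same plane so that
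\[
\eta^2ww^T+\tilde e\tilde e^T+\tilde e'\tilde e'^T=\eta^2vv^T+ee^T+e'e'^T .
\]
For small $\eta>0$, we can take $(\tilde e,\tilde e')$ close to $(e,e')$. Then $\tilde e,\tilde e'$ are independent positive combinations of $v$ and $w$. Let $X_\beta$ be the matrix of inner products between the row and column vectors. It has rank two, its corner entry $(1,1)$ is zero, and its other entries are positive. By the displayed identity, $G(X_\beta)$ is the Gram matrix of the six vectors.

Let $n_\beta,n'_\beta$ be unit left and right kernel vectors of $X_\beta$ with positive first entries. In the notation of \eqref{subd}, put $Y_\beta=UV^T+\frac12n_\beta n_\beta'^T$. As $\eta\to0$, the corner entry of $Y_\beta$ tends to $1/2$. We fix $\eta$ so that it is positive.

For every level $t$ there is a $3\times4$ \emph{relation block}, with row vectors $o_1^t,o_2^t,o_3^t$ and column vectors $b_1^t,\dots,b_4^t$. Its matrix of inner products $X_\beta$ is positive and has rank three. We put $Y_\beta=Q$. The relations \eqref{vec} hold by \eqref{rel}, so $G(X_\beta)$ is again the Gram matrix.

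We assemble the blocks as follows. The first row and the first column of the plane block of $(w,v)$ are the lines labeled $w$ and $v$. The column $b_i^t$ of a relation block is the second column of the plane block of $(w_i^t,v_i^t)$. Every other line belongs to one block only. This gives $7(d+1)+2|\cZ|=43d+39$ rows and $3d+4+2|\cZ|=39d+36$ columns. Different blocks have no common pixel. Let $\Omega$ consist of all pixels of all blocks, except the corners of the plane blocks. By Lemma \ref{base}, the inner product of a row vector and a column vector is zero on $\overline\cZ$ and positive elsewhere.

\emph{Step 2: perturbation and gluing.} Let $\omega=(X_\beta,Y_\beta)_\beta$ vary near the value just constructed, keeping the ranks, the zero corners and the inclusions $Y_\beta\in\partial\|X_\beta\|_*$. A relation block has $12$ parameters. The $3\times3$ matrices of rank two form a manifold of dimension $8$, with normal direction $n_\beta n_\beta'^T$. The first row of $X_\beta$ is nonzero, so this direction is not supported on the corner alone. Hence the zero corner is a transversal condition and leaves $7$ parameters. The coefficient of $n_\beta n_\beta'^T$ in $Y_\beta$ is one more. Thus $\omega$ ranges over a manifold of dimension $|\Omega|$.

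Put $G_\beta=G(X_\beta)$ and $m_\ell=\sum_{\beta\ni\ell}(G_\beta)_{\ell\ell}$. Let $R_\beta$ be the diagonal matrix with entries $((G_\beta)_{\ell\ell}/m_\ell)^{1/2}$ for the lines $\ell$ of $\beta$. Extending matrices by zeros, we have $\sum_\beta R_\beta^2=I$. Therefore
\[
M(Y_0)=\sum_\beta R_\beta M(Y_\beta)R_\beta\succeq0
\]
defines a matrix $Y_0$ with $\|Y_0\|_2\le1$. It is supported on the blocks and is positive on $\cZ$.

On the lines of $\beta$, let $\tilde G_\beta=R_\beta^{-1}G_\beta R_\beta^{-1}$. Its diagonal entries are the numbers $m_\ell$, so these Gram matrices agree on shared lines. Strict complementarity of $(X_\beta,Y_\beta)$ gives $\ran M(Y_\beta)=\ker G_\beta$. Hence
\[
\ran M(Y_0)=\sum_\beta\ker\tilde G_\beta .
\]

\emph{Step 3: proof of (a) and (b).} We can now read off the relations \eqref{vec} for $Y_0$. In a plane block, the four unlabeled lines are fixed positive combinations of $p_w$ and $p_v$. In a relation block, the rows are fixed combinations of the columns, and the columns satisfy one relation with signs $\varepsilon_i$. After eliminating the unlabeled lines, exactly one relation remains at each level:
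\[
\sum_i\varepsilon_i\big(\kappa_i^tp_{v_i^t}+\tilde\kappa_i^tp_{w_i^t}\big)=0,\qquad\kappa_i^t,\tilde\kappa_i^t>0 .
\]
We multiply these relations successively by positive numbers so that $\kappa_1^t=\kappa_2^{t-1}$. Setting $v_i^t=\kappa_i^tp_{v_i^t}$ and $w_i^t=\tilde\kappa_i^tp_{w_i^t}$ then gives exactly \eqref{rel}. This proves (a), and $\Phi$ is injective by \eqref{face}. We choose the factors continuously in $\omega$, so that the unperturbed blocks give back the configuration of Lemma \ref{base}.

The lower right $2\times2$ submatrix of a plane block determines the Gram matrix of $w,v$ linearly. A relation block determines that of $b_1^t,b_2^t,b_3^t$. Conversely, these Gram matrices determine all blocks. This proves (b).

\emph{Step 4: proof of (c) and (d).} The matrices $\tilde G_\beta$ prescribe zero inner products on $\cZ$. They also prescribe values for \eqref{vis} that depend continuously on $\omega$. Since $\Lambda$ is surjective, \eqref{E3} with all $\sigma_t=0$ has a solution $\bar\Gamma\succ0$ close to the matrix of Lemma \ref{base}. Put $\bar x=\Phi(\diag(\bar\Gamma,0))$.

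The two blocks containing $b_i^t$ assign it the same length, so the prescribed values satisfy $\|b_i^t\|^2=\|v_i^t\|^2+\|w_i^t\|^2$ for $i\le4$. Consequently, the remaining prescribed lengths $\|b_i^t\|$ and $\|w_4^t\|$ are also attained. Thus $G(\bar x)$ restricts to $\tilde G_\beta$ on every block. The matrix $\bar x$ vanishes on $\overline\cZ$ by \eqref{E1} and \eqref{E2}, and it is positive elsewhere by continuity. Define
\[
u(\omega)=P_\Omega(\bar x+\mu Y_0).
\]
Then $-\mu Y_0-\nabla h(\bar x)$ is nonpositive and supported on $\cZ$. So $\bar x\in\cX$ and $Y_0\in\cY$, and (c) and (d) hold. Multiplying all $X_\beta$ by a common large number scales $\bar x$ and leaves $Y_0$ unchanged. We may therefore assume $u(\omega)>0$.

\emph{Step 5: openness.} The map $\omega\mapsto u(\omega)$ is continuous. It is also injective. Indeed, $u$ determines $P_\Omega\bar x$, and hence $P_\Omega Y_0$. On a block $\beta$, the entrywise product of $\bar x$ and $Y_0$ equals that of $X_\beta$ and $Y_\beta$, and it is zero at a missing corner. Since $M(Y_\beta)G_\beta=0$, the line sums of this product are the diagonal entries of $G_\beta$. So $u$ determines $R_\beta$, $X_\beta$ and the observed entries of $Y_\beta$. In a plane block, these entries determine the coefficient of $n_\beta n_\beta'^T$, and hence all of $Y_\beta$. By invariance of domain, the image $\cU$ of this map is open in $\mathbb R^\Omega$.
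\end{proof}

\subsection{Proof of Theorem \ref{main}}

Fix $u\in\cU$ and the objects of Lemma \ref{real}.

\medskip\noindent\emph{Step 1: a pair with defect $d$.} Let $\bc_t\in\mathbb R^n$ and $\br_t\in\mathbb R^m$ be the coefficient vectors that express $\sum_i\varepsilon_iv_i^t=c_t$ and $\sum_i\varepsilon_iw_i^t=-c_t$ through the vectors of the labeled lines of level $t$. Put $q_\pm=(\pm\br_0,\bc_0)$ and $Y_\zeta=Y_0+\zeta\br_0\bc_0^T$. Then $q_+\in\ran M(Y_0)$ and
\[
M(Y_\zeta)=M(Y_0)-\tfrac\zeta2q_+q_+^T+\tfrac\zeta2q_-q_-^T .
\]
For small $\zeta>0$, the first two terms together are positive semidefinite and have the same kernel as $M(Y_0)$. Hence $\|Y_\zeta\|_2\le1$ and
\begin{equation}\label{Kz}
K(Y_\zeta)=\{\Phi(S):S\succeq0,\ \sigma_0=0\},\qquad s(Y_\zeta)=N+d .
\end{equation}
The matrix $\br_0\bc_0^T$ is supported on $\cZ$, where $Y_0>0$. So there is $\bar\zeta>0$ such that \eqref{Kz} holds and $Y_\zeta\in\cY$ for $0<\zeta<2\bar\zeta$. Put $\bar Y=Y_{\bar\zeta}$ and $\bar z=\bar x+\gamma\mu\bar Y$. Since $\rank\bar x=N$, the pair $(\bar x,\bar Y)$ has defect $d$.

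Every solution lies in $K(\bar Y)$ and has the same observed pixels as $\bar x$. By \eqref{E2}, its matrix $S$ has $\Sigma=0$ and $\Xi=0$.

\medskip\noindent\emph{Step 2: approximate solutions.} Let $\xi\in\mathbb R^{5d}$ denote the part of $\Xi$ formed by the inner products of $c_d$ with the basic vectors outside level $d$. Given a small $\xi$, put
\[
L=4(d+1)\|\bar\Gamma^{-1}\|_2,\qquad\hat\sigma_d=L\|\xi\|^2,\qquad\hat\sigma_{t-1}=L\hat\sigma_t^2,\qquad\hat\Sigma=\diag(\hat\sigma_0,\dots,\hat\sigma_d).
\]
Let $\hat\Xi$ contain $\xi$, the entries required by \eqref{E2}, and zeros elsewhere. Let $\hat\Gamma$ be any solution of \eqref{E3} near $\bar\Gamma$ for these $\hat\sigma_t$, where $\vartheta=\Lambda\bar\Gamma$. These blocks define a symmetric matrix $\hat S$.

Column $t$ of $\hat\Xi$ has squared norm $\hat\sigma_t/L+2\hat\sigma_t^2\le2\hat\sigma_t/L$. Therefore
\[
\hat\Xi^T\hat\Gamma^{-1}\hat\Xi\preceq\frac{2(d+1)\|\hat\Gamma^{-1}\|_2}{L}\hat\Sigma\preceq\hat\Sigma,
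\]
and $\hat S\succeq0$. On $\overline\cZ$, the entries of $\hat x=\Phi(\hat S)$ are zero or positive multiples of the $\hat\sigma_t$. Its other entries are positive, because it is close to $\bar x$. So $\hat x\in C\cap K(Y_0)$.

The visible quantities of $\hat S$ equal those of $\bar S$, except that $\ip{w_3^0}{v_1^0}=\hat\sigma_0$. Applying \eqref{gap} with $Y_0$, and recalling that $\xi$ vanishes on $\cX$, we get
\begin{equation}\label{flat}
F(\hat x)-F^*\lesssim\hat\sigma_0\lesssim\|\xi\|^p,\qquad\dist(\hat x,\cX)\gtrsim\|\xi\| .
\end{equation}
Since $\Lambda$ is surjective, such points with $\xi\ne0$ exist arbitrarily close to $\bar x$.

Suppose that some pair in $\cX\times\cY$ has defect $d'$. Then \eqref{gap}, \eqref{sets}, Hoffman's bound and Lemmas \ref{quad} and \ref{sturm} give $F-F^*\gtrsim\dist(\cdot,\cX)^{2^{d'+1}}$ on bounded sets. Together with Step 1 and \eqref{flat}, this proves (i) and (ii).

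Let $\cN$ be the set of points $\hat z=\hat x+\gamma\mu Y_\zeta$, with $\hat x$ as above and $0<\zeta<2\bar\zeta$. By \eqref{flat} and the last assertion of Lemma \ref{energy}, $\tau(\hat z)\gtrsim\|\xi\|$ for small $\xi$. Hence $F(\hat x)-F^*\lesssim\tau(\hat z)^p$ on $\cN$, and assumption (ii) of Theorem \ref{slow} holds. The next two steps verify assumption (i). Let $y$ be near $\bar z$, and put
\[
\rho=D(y;\bar z)^{1/2},\qquad\theta=D(y;\bar z)^{2/p}=\rho^{2^{1-d}}\ge\rho .
\]

\medskip\noindent\emph{Step 3: the primal part of $y$.} By \eqref{res} and \eqref{Kz}, $x_g=\Phi(S)+O(\rho)$, where $S\succeq0$ is near $\bar S$ and $\sigma_0=0$. By Lemma \ref{real}(b), $S$ satisfies \eqref{E2} and \eqref{E3} up to $O(\rho)$. The last equation in \eqref{E2} gives $\sigma_t\lesssim\sqrt{\sigma_{t-1}}+\rho$. Hence
\[
\sigma_t\lesssim\rho^{2^{1-t}}\qquad(1\le t\le d).
\]
Since $S\succeq0$, the matrix $\Sigma$ and the columns $t<d$ of $\Xi$ are $O(\theta)$, and $\|\xi\|^2\lesssim\theta$. The six other entries of column $d$ are $O(\theta)$ by \eqref{E2}.

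Apply Step 2 to this $\xi$. All $\hat\sigma_t$ are $O(\theta)$, so the surjectivity of $\Lambda$ lets us choose $\hat\Gamma=\Gamma+O(\theta)$. Then $\hat S=S+O(\theta)$, and $\|x_g-\hat x\|\lesssim\theta$.

\medskip\noindent\emph{Step 4: the dual part of $y$.} Put $W=Y-Y_0$. By \eqref{res} and \eqref{subd}, $W\bar x^T=O(\rho)$ and $W^T\bar x=O(\rho)$. Since $a\le0$ and $-\ip a{\bar x}\le\rho^2$, relation \eqref{near} and Lemma \ref{real}(c),(d) give
\begin{equation}\label{signs}
W=O(\rho)\ \text{ outside }\overline\cZ,\qquad W\ge-O(\rho)\ \text{ on }\overline\cZ\setminus\cZ .
\end{equation}

Consider a matrix $W'$ supported on $\overline\cZ$ with $W'\bar x^T=0$ and $W'^T\bar x=0$. Its rows are linear relations among the vectors $p_v$ of $\bar x$, and its columns are relations among the vectors $p_w$. Since $\bar\Gamma\succ0$, these relations are spanned by the $\bc_t$ and the $\br_s$, respectively. So $W'=\sum_{s,t}\zeta_{st}\br_s\bc_t^T$. For $s\ne t$, the pixel $(w_1^s,v_3^t)$ is outside $\overline\cZ$, which forces $\zeta_{st}=0$. The matrix $W$ satisfies the same linear equations up to $O(\rho)$. Therefore
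\[
W=\sum_{t=0}^d\zeta_t\br_t\bc_t^T+O(\rho).
\]

Let $t\ge1$. The entry of $\br_t\bc_t^T$ at $(w_3^t,v_1^t)$ is negative, so \eqref{signs} gives $\zeta_t\le O(\rho)$. By Lemma \ref{real}(a), a one-dimensional configuration with $c_s=\delta_{st}$ defines a vector $q\in\ker M(Y_0)$. For this vector,
\[
0\le q^TM(Y)q=2\zeta_t+O(\rho).
\]
Thus $\zeta_t=O(\rho)$ for $t\ge1$, and $Y=Y_{\zeta_0}+O(\rho)$. Since $Y$ is near $\bar Y$, we have $0<\zeta_0<2\bar\zeta$.

\medskip\noindent\emph{Step 5: conclusion.} Since $y=x_g+\gamma\mu Y$, Steps 3 and 4 give $\dist(y,\cN)\lesssim\theta$. Theorem \ref{slow} now yields the lower bound in (iii), for starting points as close to $(\bar z,\bar z)$ as we wish. By Lemma \ref{energy}, the limit of such an orbit is close to $\bar z$. Hence $\rank x^\infty\ge N$ and $s(Y^\infty)\le N+d$. Theorem \ref{upper} gives the matching upper bound.\qed

\subsection{Random masks}

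The mask of Theorem \ref{main} is special, but it occurs inside almost every large mask. In the following consequence, the data may have negative entries, as they can under additive Gaussian noise.

\begin{corollary}
Fix $d\ge1$, $\mu>0$ and a missing rate in $(0,1)$. Remove the pixels of an $n\times n$ image independently at this rate. With probability tending to one as $n\to\infty$, there is a nonempty open subset of $\mathbb R^\Omega$ with the following property. For all data in it and all admissible parameters, some orbit of \eqref{alg} satisfies $\dist(x_g^k,\cX)\asymp k^{-1/(2^{d+1}-2)}$.
\end{corollary}

\begin{proof}
In the first $43d+39$ rows, each column shows any prescribed pattern with a fixed positive probability. So, with probability tending to one, some submatrix carries the mask of Theorem \ref{main}. Take data in $\cU$ on this submatrix and negative data at all other observed pixels.

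For $x\in C$, setting the entries outside the submatrix to zero does not increase $F$. Hence solutions of the large problem restrict to solutions of the small one, and solutions of the small one extend by zeros. An orbit of \eqref{alg} that starts with support in the submatrix keeps this support and coincides with an orbit of the small problem. Now apply Theorem \ref{main}(iii).
\end{proof}

\section{Conclusions and future works}

We studied the inertial three-operator splitting algorithm for nuclear norm inpainting under the parameter condition \eqref{par}. It converges linearly for almost all data if there are no missing pixels or no constraint. When both are present, there are masks and open sets of positive data on which the error is of exact order $k^{-1/(2^{d+1}-2)}$ from an open set of starting points, with $d$ arbitrarily large. On these data, the failure of strict complementarity and of quadratic growth is a property of the model. So an analysis of another method for \eqref{P} cannot take either condition for granted on the grounds that the data are noisy.

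Several questions remain. We do not know whether slow convergence occurs from the zero starting point or from almost every starting point. The adaptive inertia rule of \cite{CTY} need not be monotone and is not covered by our analysis. It would also be useful to characterize the masks for which strict complementarity is generic, and to estimate the probability of the degenerate set for a random mask and a fixed low rank image.

\end{document}
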